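# Sensitivity Versus Dimension: Nearly Tight Bounds for Deterministic Embeddings of Polylogarithmic Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

PrivateMail embeds $n$ unit vectors of $\mathbb R^d$ in $\mathbb R^k$ and adds noise proportional to a bound on the global sensitivity of its embedding query. We ask how far this sensitivity can be lowered by changing the query. Consider any deterministic query that, on every dataset, keeps very close records close and places distant records at least one unit apart. For $d\ge 2k$, we prove that its sensitivity in Frobenius norm is $\Omega(1+\sqrt{n/k})$, and is $\Omega(1+\sqrt n/k)$ even after the best rigid alignment of the outputs. The query need not be continuous. For $k\ge C\log^3 n$, we match each bound within a factor $O(\log^4 n)$ by an embedding of distortion $O(\log^{10}n)$.

## 1 Introduction

Vepakomma, Balla and Raskar (2022) privatize a supervised manifold learning query (SMLQ) with the Gaussian mechanism. Their Theorem 2 bounds the sensitivity of its first iterate by $\frac12M\sqrt{n+1}\,\|\mathbf Q\|_F$, where $\mathbf Q$ is the initial embedding and $M$ depends on the parameters. Their experiments take $k=2$ by default, and the server rigidly aligns the released embedding before retrieving neighbors.

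Any sensitivity bound can be lowered by shrinking the output, so a meaningful limit must fix how well the embedding separates records. We fix a weak requirement of this kind and study all queries that meet it.

### Motivation

**1.** A sharper analysis of SMLQ would leave open whether another query does much better. A limit on the approach has to cover eigenvector methods, iterative solvers and combinatorial rules alike.

**2.** A change in the output that is only a rotation or translation is irrelevant to a server that aligns embeddings. We want to know how much sensitivity is saved by disregarding such changes.

## 2 Contributions

**1.** For $d\ge2k$, every separating query (Definition 2) has sensitivity at least $\frac18\sqrt{n/k}$, and at least $\sqrt n/(23k)$ after alignment. At $k=2$, no such query avoids growth of order $\sqrt n$.

**2.** For $k\ge C\log^3n$, we construct queries of polylogarithmic distortion that attain the rates $1+\sqrt{n/k}$ and $1+\sqrt n/k$ up to logarithmic factors. For high-dimensional data, alignment thus lowers the dimension needed for polylogarithmic sensitivity from about $n$ to about $\sqrt n$.

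The lower bounds need separation to hold on every dataset. A random projection changes only the replaced row and succeeds with high probability on each fixed dataset, so it escapes them. They do apply to a randomized query with any fixed seed, as when $\mathbf Q$ is public and the data may depend on it.

## 3 Related work

**Limits of dimension reduction:** Without a sensitivity requirement, $O(\log n)$ dimensions give constant distortion (Johnson and Lindenstrauss 1984). Landweber, Lazar and Patel (2015) and Lui et al. (2018) give topological limits for one continuous map on the ambient space. Ellis (2013) and Dym, Lawrence and Siegel (2024) show that certain data-dependent procedures must be discontinuous. Discontinuity does not imply large sensitivity, since rounding each record separately is discontinuous and affects only one row.

**Sensitivity of algorithms:** Yoshida and Zhou (2021) bound the worst-case sensitivity of matching algorithms. Chase et al. (2024) use Borsuk–Ulam arguments to limit stable learning. We know of no earlier trade-off between sensitivity and dimension that covers all embedding queries.

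**Techniques used here:** Lemma 2 is a known Borsuk–Ulam statement (Fadell and Husseini 1988; Chan et al. 2020). Leaving few variables undecided and then rounding them is familiar from vector balancing (Bárány and Grinberg 1981). The construction combines doubly stochastic scaling (Sinkhorn 1964), sample-and-aggregate (Nissim, Raskhodnikova and Smith 2007), distance-to-cluster coordinates in the spirit of Rao (1999), and the tools stated in Section 6.

## 4 Approach

For the lower bound, we move two tight antipodal clusters around a sphere. Each pair of records follows the motion in small jumps, staggered so that few pairs are ever in mid-jump. Randomizing those pairs makes the expected output continuous. Topology then gives a position where the expected output is degenerate, although no actual output is. The few random pairs must account for the difference.

For the upper bound, we work at one distance scale at a time and treat records according to how many neighbors they have.

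| Notation | Description |
|---|---|
| $n\ge2,\ d,\ k$ | Number of records, input dimension, output dimension |
| $X=(x_1,\dots,x_n)$ | Dataset of unit vectors in $\mathbb R^d$ |
| $z_i$ | Row $i$ of the output $f(X)$ |
| $X\sim X'$ | Datasets differing in one row |
| $[y]_0^1$ | $\min(1,\max(0,y))$ |

All implied constants are absolute unless stated otherwise.

## 5 Moving from one query to all queries

### Preliminaries

A *query* is any function $f:(S^{d-1})^n\to\mathbb R^{n\times k}$. It may depend on row indices, fixed labels, public data and a fixed seed.

**Definition 1 (Sensitivity).** The sensitivity and the aligned sensitivity of $f$ are
$$\Delta(f)=\sup_{X\sim X'}\|f(X)-f(X')\|_F,$$
$$\Delta_{\rm al}(f)=\sup_{X\sim X'}\ \min_{O\in O(k),\,c\in\mathbb R^k}\|f(X)-f(X')O-\mathbf 1c^T\|_F .$$

Clearly $\Delta_{\rm al}\le\Delta$, and the aligned distance satisfies the triangle inequality. PrivateMail compares a dataset with one in which a row is zeroed. If any row may be the zeroed one, a replacement is two such steps, so our lower bounds lose only a factor of two.

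### Separating queries

**Definition 2.** A query is *separating* if there is an $r>0$ such that, on every dataset,
$$\|x_i-x_j\|\le r\ \Rightarrow\ \|z_i-z_j\|\le\tfrac14,\qquad \|x_i-x_j\|\ge1\ \Rightarrow\ \|z_i-z_j\|\ge1 .$$
It has *distortion* $A$ if always $\|x_i-x_j\|\le\|z_i-z_j\|\le A\|x_i-x_j\|$.

The radius $r$ may depend on $n$ and $d$, so every query of finite distortion is separating. The definition is a label-free analogue of the separation and regularity conditions of Vural and Guillemot (2017), on which SMLQ is based. We separate features because classes alone could be separated by outputting the label.

**Theorem 1 (Sensitivity lower bound).** *Every separating query has $\Delta_{\rm al}(f)\ge\frac12$. Moreover,*
$$\Delta(f)\ge\frac18\sqrt{\frac nk}\quad\text{if }d>k,\qquad\qquad \Delta_{\rm al}(f)\ge\frac{\sqrt n}{23\,k}\quad\text{if }d\ge2k .$$

### Derivation of the lower bound

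We use two lemmas, proved in Appendix A.

**Lemma 1 (Staggered rounding).** *Let $m>\ell\ge0$ and $0<r\le\frac12$. For $\theta\in S^\ell$ and $j\in[m]$, there are distributions $\nu_j(\theta)$ on a fixed finite subset of $S^\ell$ and weights $w_j(\theta)\in[-1,1]$ such that:*

1. *$\nu_j$ is continuous and even in $\theta$, and $w_j$ is continuous and odd.*
2. *If $w_j(\theta)\ne0$, then $\nu_j(\theta)$ is a point mass within $r/2$ of $\operatorname{sign}(w_j(\theta))\,\theta$.*
3. *For each $\theta$, $|w_j(\theta)|=1$ for all but at most $\ell$ indices $j$.*

**Lemma 2.** *For $1\le a<b\le N$, let $\varphi_{ab}$ be a continuous real function on $S^0\times S^1\times\dots\times S^{N-1}$ that is odd in argument $a$, odd in argument $b$, and even in each other argument. Then these functions have a common zero.*

We also use two published inequalities.

- **Efron–Stein** (Steele 1986), summed over coordinates. If $V$ is a vector-valued function of independent variables and $V^{(j)}$ results from resampling the $j$th, then $\mathbb E\|V-\mathbb EV\|^2\le\frac12\sum_j\mathbb E\|V-V^{(j)}\|^2$.
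- **Araki and Yamagami (1981).** For matrices $U,V$ of equal size, $\|(UU^T)^{1/2}-(VV^T)^{1/2}\|_F\le\sqrt2\,\|U-V\|_F$.

*Proof of Theorem 1.* We may assume $r\le\frac12$. Start with $x_1=x_2$ and replace $x_2$ by $-x_1$. The distance between the first two output rows grows by at least $\frac34$, so $\Delta_{\rm al}\ge 3/(4\sqrt2)>\frac12$. This also proves the unaligned bound for $n<4k+2$ and the aligned bound for $n<16k^2$.

*One group of records.* Given $\theta\in S^\ell\subseteq S^{d-1}$, draw $y_j\sim\nu_j(\theta)$ independently for $j\in[m]$. Place the pairs $y_j,-y_j$ in $2m$ prescribed rows, and call their outputs $z_j^+,z_j^-$. Define
$$u=\frac{\sum_jw_j(\theta)(z_j^+-z_j^-)}{\sum_j|w_j(\theta)|}.$$

By Lemma 1, $u$ is an average of outputs of records within $r/2$ of $\theta$, minus an average of outputs of records within $r/2$ of $-\theta$. Each average is within $\frac14$ of each of its terms, and terms on opposite sides are at least $1$ apart. Hence, whatever the other rows contain,
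$$\|u\|\ge\tfrac12. \tag{1}$$

The coefficients defining $u$ sum to zero, and their squares sum to at most $2/(m-\ell)$. At most $\ell$ pairs are actually random. Replacing $\theta$ by $-\theta$ preserves the law of the dataset and negates the coefficients. In what follows, rows outside all groups are held fixed.

*Without alignment.* Let $n\ge4k+2$. Use one group with $\ell=k$ and $m=\lfloor n/2\rfloor$, so that $m-k\ge n/4$. The map $\theta\mapsto\mathbb Eu$ from $S^k$ to $\mathbb R^k$ is odd. It is continuous because it combines finitely many fixed outputs with continuous coefficients. By the Borsuk–Ulam theorem it vanishes at some $\theta$.

Resampling a pair replaces at most two rows. At this $\theta$, (1) and Efron–Stein therefore give
$$\frac14\le\mathbb E\|u\|^2\le\frac k2\cdot\frac8n\cdot(2\Delta)^2 .$$
Thus $\Delta^2\ge n/(64k)$.

*With alignment.* Let $n\ge16k^2$. Use $N=2k$ independent groups of $m=\lfloor n/(4k)\rfloor$ pairs each, where group $a$ has parameter $\theta_a\in S^{a-1}$. At most $\binom N2\le2k^2$ pairs are random.

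Let $U=Wf(X)$ be the $N\times k$ matrix whose rows are the vectors $u_a$ of the groups. The coefficient matrix $W$ has rows with disjoint supports, so
$$W\mathbf 1=0,\qquad \|W\|_{\rm op}^2\le\frac2{m-2k+1}\le\frac{16k}n .$$
Put $S=(UU^T)^{1/2}$, which is unchanged by rigid motions of the output. By the Araki–Yamagami inequality, resampling one pair changes $S$ to some $S'$ with
$$\|S-S'\|_F^2\le2\cdot\frac{16k}n\cdot(2\Delta_{\rm al})^2. \tag{2}$$

Negating $\theta_a$ conjugates $S$ by the sign change in coordinate $a$. Lemma 2 thus applies to $\varphi_{ab}=\mathbb ES_{ab}$. Fix parameters at which $\mathbb ES$ is diagonal.

Every realization of $S$ is far from diagonal. Its row $S_a$ has norm $\|u_a\|\ge\frac12$. If $E$ is the orthogonal projection onto the range of $S$, then $S_{aa}^2=\langle S_a,Ee_a\rangle^2\le\|S_a\|^2E_{aa}$. Since $\operatorname{Tr}E\le k$,
$$\sum_{a\ne b}S_{ab}^2\ge\frac14\sum_a(1-E_{aa})\ge\frac k4 .$$
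Combining this with (2) and Efron–Stein gives
$$\frac k4\le\mathbb E\|S-\mathbb ES\|_F^2\le k^2\cdot\frac{128k}n\,\Delta_{\rm al}^2 .$$
Hence $\Delta_{\rm al}^2\ge n/(512k^2)$, and $512<23^2$. ∎

## 6 Construction of queries with nearly optimal sensitivity

**Theorem 2 (Sensitivity upper bound).** *There is an absolute constant $C$ such that, for every $d$ and every $k\ge C\log^3n$, there are queries $f$ and $f^{\rm al}$ of distortion $O(\log^{10}n)$ with*
$$\Delta(f)=O\!\left(\Big(1+\sqrt{\tfrac nk}\Big)\log^4n\right),\qquad \Delta_{\rm al}(f^{\rm al})=O\!\left(\Big(1+\tfrac{\sqrt n}k\Big)\log^4n\right).$$

### Preliminaries

**Sketches.** There is a matrix $L$ with $O(s\log N)$ rows such that $\|y\|\le\|Ly\|\le2\|y\|$ for every $2s$-sparse $y\in\mathbb R^N$ (Baraniuk et al. 2008). Restrict $L$ to the $s$-sparse vectors and extend it by Kirszbraun's theorem. The result is a $2$-Lipschitz map on $\mathbb R^N$ that shrinks no distance between $s$-sparse vectors. We call it an *$s$-sketch*. A similar use of Lipschitz extension appears in Cohen et al. (2022).

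**Network decomposition.** Rozhoň and Ghaffari (2020) give a deterministic distributed algorithm that colors any graph on $[n]$ with $q=O(\log n)$ colors in $O(\log^7n)$ rounds. Any two vertices of one monochromatic component are within $O(\log^3n)$ hops in the graph.

Call the least index in such a component its *leader*. The *tag* of a vertex is the pair consisting of its color and its leader. For some $T=O(\log^7n)$:

- Adjacent vertices of the same color have the same tag.
- Each vertex is within $T$ hops of its leader.
- A vertex's tag is determined by the labeled subgraph within $T$ hops of it.

**Singular value thresholding.** Let $\mathcal S_\lambda(F)$ replace each singular value $\sigma$ of $F$ by $(\sigma-\lambda)_+$. This is the proximal map of $\lambda$ times the nuclear norm (Cai, Candès and Shen 2010). It is therefore $1$-Lipschitz in Frobenius norm.

**Gaussian features.** Let $\Phi_\rho$ map $\mathbb R^d$ to unit vectors in a Hilbert space, with $\langle\Phi_\rho(x),\Phi_\rho(y)\rangle=e^{-\|x-y\|^2/(2\rho^2)}$. This map is $1/\rho$-Lipschitz.

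**Blocks.** Let $1\le s\le n$ and $D=\lceil\log_2n\rceil+2$. There are blocks $I_1,\dots,I_s\subseteq[n]$ such that each index lies in at most $D$ blocks and any $s$ indices meet more than $s/2$ blocks. Indeed, if each index picks $D$ blocks independently and uniformly, the failure probability is at most $n^s2^s2^{-sD}<1$.

### The query at one scale

Fix a scale $R>0$ and an integer $s\in[n]$. Define radii by
$$\rho_2=\rho_1\ln(100n),\qquad\rho_3=(4T+2)\rho_2,\qquad\rho_4=2\rho_3\ln n,\qquad R=30\rho_4 .$$
Then $R/\rho_1=O(\log^9n)$. The blocks and sketches are fixed independently of the data.

> **One-scale query**
>
> **1. Balanced kernel.** Let $K_{ij}=e^{-\|x_i-x_j\|/\rho_1}$. Choose $\omega_i>0$ so that $P_{ij}=\omega_iK_{ij}\omega_j$ has unit row sums. Set $p_i=(\sqrt{P_{ij}})_{j\in[n]}$.
>
> **2. Tags.** For each block $l$, form the graph on $[n]$ that joins two members of $I_l$ when their records are within $4\rho_2$. Let $X_{l,\tau}$ be the set of records of $I_l$ with tag $\tau$ in this graph. Define $t_i\in\mathbb R^{sqn}$ by
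> $$t_i(l,\tau)=s^{-1/2}\,\big[2-\operatorname{dist}(x_i,X_{l,\tau})/\rho_2\big]_0^1 ,$$
> with value zero if $X_{l,\tau}$ is empty.
>
> **3. Crowds.** Let $B=\lceil100n/s\rceil$, $\mu_i=\sum_je^{-\|x_i-x_j\|/(2\rho_3)}$ and $\chi_i=[3-\mu_i/B]_0^1$. Let $F$ have rows $\Phi_{10\rho_4}(x_i)$, and put $\lambda=\sqrt{n/s}$. Since $\|F\|_F^2=n$, the matrix $\mathcal S_\lambda(F)$ has rank at most $s$. Write its rows as $h_i\in\mathbb R^s$ in any orthonormal coordinates.
>
> **4. Output.** With an $s$-sketch $\Pi_1$ and an $sq$-sketch $\Pi_2$, set
> $$g_i=\big(\Pi_1(p_i),\,\Pi_2(t_i)\big),\qquad g_i^{\rm al}=\big(\Pi_1(p_i),\,\Pi_2(\chi_it_i),\,h_i\big).$$

Call a record *light* if fewer than $s$ records lie within $\rho_2$ of it, and *crowded* if $\chi_i<1$. Step 1 separates pairs of light records. Step 2 handles the remaining pairs, and each record influences the tags of only a few blocks. Step 3 takes over in crowded regions, where a changed tag would move many rows.

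### Derivation of the sensitivity

Primes denote values after $x_v$ is replaced by $x_v'$. A family $(y_i)$ is *$\Lambda$-Lipschitz* if $\|y_i-y_j\|\le\Lambda\|x_i-x_j\|$. The next three lemmas are proved in Appendix B.

**Lemma 3 (Balanced kernel).** *The scaling in Step 1 exists and is unique, and $(p_i)$ is $2/\rho_1$-Lipschitz. If $i,j$ are light and $\|x_i-x_j\|\ge R$, then $\|\Pi_1(p_i)-\Pi_1(p_j)\|\ge1$. Also,*
$$\sum_i\|p_i-p_i'\|^2\le8+2\ln n.$$

**Lemma 4 (Tags).**

1. *Each $t_i$ is $sq$-sparse with $\|t_i\|^2\le q$, and $(t_i)$ is $\sqrt{2q}/\rho_2$-Lipschitz.*
2. *If $i$ is not light and $\|x_i-x_j\|\ge R$, then $\|t_i-t_j\|^2\ge\frac12$.*
3. *For $i\ne v$, $\|t_i-t_i'\|^2\le2qD/s$, and $t_i=t_i'$ unless $x_i$ is within $\rho_3$ of $x_v$ or $x_v'$.*

**Lemma 5 (Crowds).**

1. *$(\chi_i)$ is $3/(2\rho_3)$-Lipschitz, and $|\chi_i-\chi_i'|\le1/B$ for $i\neq v$. Any ball of radius $\rho_3$ contains at most $9B$ records with $\chi_i>0$.*
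2. *$(h_i)$ is $1/(10\rho_4)$-Lipschitz. If $i$ is crowded and $\|x_i-x_j\|\ge R$, then $\|h_i-h_j\|\ge\frac12$.*
3. *Some $O\in O(s)$ satisfies $\sum_i\|h_i-Oh_i'\|^2\le2$.*

**Proposition 1.** *Both $g$ and $g^{\rm al}$ have dimension $O(s\log^2n)$ and are $O(\log^9n)/R$-Lipschitz. Both send records at distance at least $R$ to rows at distance at least $\frac12$. Moreover,*
$$\Delta(g)=O\big(\sqrt{n/s}\,\log n\big),\qquad \Delta_{\rm al}(g^{\rm al})=O\big((\sqrt n/s)\log n\big)\ \text{ if }s\le\sqrt n .$$

*Proof.* The dimension is that of the two sketches, plus $s$ for $g^{\rm al}$. The lemmas give Lipschitz constant $O(1/\rho_1)$, using the product rule for $\chi_it_i$.

Let $\|x_i-x_j\|\ge R$. If both records are light, Lemma 3 separates them under $g$. Otherwise Lemma 4 does, because $\Pi_2$ shrinks no distance between $sq$-sparse vectors. The same argument covers $g^{\rm al}$ when $\chi_i=\chi_j=1$. If one of the records is crowded, Lemma 5 applies.

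The sketches are $2$-Lipschitz, so it suffices to bound changes before sketching. Treating row $v$ separately,
$$\Delta(g)^2=O\big(\log n+q+nqD/s\big)=O\big((n/s)\log^2n\big).$$

For $g^{\rm al}$, write
$$\chi_it_i-\chi_i't_i'=\chi_i(t_i-t_i')+(\chi_i-\chi_i')\,t_i' .$$
By Lemmas 4 and 5, the first term is nonzero for at most $18B$ indices $i\ne v$. Over $i\ne v$, the squared norms of the second term sum to at most $nq/B^2\le q$. Align the last $s$ coordinates using Lemma 5. Then
$$\Delta_{\rm al}(g^{\rm al})^2=O\big(\log n+q+BqD/s\big)=O\big((n/s^2)\log^2n\big).\qquad∎$$

### From one scale to all scales

*Proof of Theorem 2.* Let $J=\lceil\log_2n\rceil$. Concatenate the one-scale queries for $R=1,\frac12,\dots,2^{-J}$, each multiplied by $4R$. Every distance in $[2^{-J},2]$ lies in some interval $[R,2R]$, so it is not contracted.

For smaller distances, let $\rho=2^{-J}$. The map $2\rho\,\Phi_\rho$ is $2$-Lipschitz. It contracts no distance below $\rho$, since $1-e^{-y}\ge y/2$ on $[0,1]$. By the Johnson–Lindenstrauss lemma, the points $0$ and $2\rho\,\Phi_\rho(x_i)$, $i\in[n]$, embed in $O(\log n)$ dimensions with $0$ fixed and each distance multiplied by a factor in $[1,2]$. Choose any such embedding for each dataset and append it. Its rows have norm at most $4/n$, so its sensitivity is at most $8/\sqrt n$.

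The result has dimension $O(s\log^3n)$ and distortion $O(\sqrt J\log^9n)$. Squared sensitivities are subadditive under concatenation; in the aligned case, use a block-diagonal orthogonal matrix. Since $\sum_R R^2=O(1)$, the sensitivity bounds of Proposition 1 persist.

Take $s=\lfloor k/(C\log^3n)\rfloor$, capped at $n$ for $f$ and at $\lfloor\sqrt n\rfloor$ for $f^{\rm al}$. Padding with zero columns gives the theorem. ∎

## 7 Consequences for the Gaussian mechanism

PrivateMail adds noise of standard deviation $\kappa$ times its sensitivity bound to each coordinate, where $\kappa=\sqrt{2\ln(1.25/\delta)}/\epsilon$. Suppose its query is replaced by any separating query with $k<d$, and the sensitivity is computed exactly. By Theorem 1, the noise in each row still has root-mean-square length at least $\kappa\sqrt n/8$, whatever $k$ is chosen.

One can instead calibrate to $\Delta_{\rm al}$, by centering the output and multiplying it by a secret uniform orthogonal matrix $O$ before adding noise. Centered outputs of neighbors satisfy $\|Z-Z'O_0\|_F\le\Delta_{\rm al}$ for some orthogonal $O_0$. Coupling $O$ with $O_0O$ reduces privacy to the usual Gaussian guarantee. For a separating query with $d\ge2k$, the noise length per row is then at least
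$$\kappa\sqrt k\,\max\Big(\frac12,\frac{\sqrt n}{23k}\Big)\ge\frac{\kappa\, n^{1/4}}7 .$$
Theorem 2 attains this order, up to logarithmic factors, at $k\approx\sqrt n$. These bounds concern noise calibrated to global sensitivity. They are not lower bounds for every private mechanism.

## 8 Conclusion

For $C\log^3n\le k\le d/2$, the least sensitivity of a separating query is $1+\sqrt{n/k}$, and the least aligned sensitivity is $1+\sqrt n/k$, each within a factor $O(\log^4n)$. The same holds for queries of distortion $A$, for any finite $A$ above a constant multiple of $\log^{10}n$. The lower bounds also hold for smaller distortion, but we do not know whether they can be matched at constant distortion. The sketches and blocks are obtained by existence arguments, and we make no claim about running time.

## Appendix A: Rounding and topology

*Proof of Lemma 1.* Choose finite $(r/8)$-nets $\mathcal N_1,\dots,\mathcal N_m$ of $S^\ell$ such that any $\ell+1$ vectors taken from distinct nets are linearly independent. Generic perturbations of a finer net have this property.

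The hyperplanes orthogonal to the vectors of $\mathcal N_j$ cut the sphere into finitely many open cells. Each cell has diameter at most $r/4$. Indeed, if $\|x-y\|>r/4$, then a net vector within $r/8$ of $(x-y)/\|x-y\|$ has positive inner product with $x$ and negative inner product with $y$. The cells come in pairs $\{V,-V\}$. Choose one representative point in each set $V\cup-V$.

Let $b_j(\theta)=\min_{y\in\mathcal N_j}|\langle y,\theta\rangle|$. By linear independence and finiteness, there is an $\eta\in(0,r/4)$ such that every $\theta$ has $b_j(\theta)<2\eta$ for at most $\ell$ indices $j$.

Let $\nu_j(\theta)$ give the representative of $\{V,-V\}$ probability proportional to
$$\big(\eta-\operatorname{dist}(\theta,V\cup-V)\big)_+ .$$
The closures of the cells cover the sphere, so this distribution is well defined, continuous and even.

If $b_j(\theta)>\eta$, all points of the sphere within $\eta$ of $\theta$ lie in one cell. Then $\nu_j(\theta)$ is a point mass at some $y$ within $r/4$ of $\pm\theta$, and we set
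$$w_j(\theta)=\operatorname{sign}\langle y,\theta\rangle\,\big[b_j(\theta)/\eta-1\big]_0^1 .$$
Otherwise set $w_j(\theta)=0$. The sign is locally constant where $b_j>\eta$, so $w_j$ is continuous, and it is odd. Finally, $|w_j|=1$ whenever $b_j\ge2\eta$. ∎

*Proof of Lemma 2.* On $\prod_{a=1}^N\mathbb{RP}^{a-1}$, let $\mathcal L_a$ be the tautological line bundle of factor $a$, and let $\xi_a$ be its first Stiefel–Whitney class. The mod 2 cohomology ring is $\mathbb F_2[\xi_1,\dots,\xi_N]/(\xi_1,\xi_2^2,\dots,\xi_N^N)$.

The functions $\varphi_{ab}$ define a section of $\bigoplus_{a<b}\mathcal L_a\otimes\mathcal L_b$. By the Vandermonde identity, the top Stiefel–Whitney class of this bundle is
$$\prod_{a<b}(\xi_a+\xi_b)=\sum_{\pi}\prod_a\xi_a^{\pi(a)-1},$$
where $\pi$ ranges over the permutations of $[N]$. A term survives exactly when $\pi(a)\le a$ for all $a$, that is, when $\pi$ is the identity. The class is therefore nonzero, and every section has a zero. ∎

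## Appendix B: Analysis of the one-scale query

*Proof of Lemma 3.* Since $K_{ii}=1$, the function $\frac12\sum_{i,j}K_{ij}e^{y_i+y_j}-\sum_iy_i$ is strictly convex and coercive. Its unique critical point gives the scaling $\omega_i=e^{y_i}$. From $P_{ii}\le1$ and $\omega_i^{-1}=\sum_jK_{ij}\omega_j$ we get $1/n\le\omega_i\le1$.

*Regularity.* Put $\beta=\|x_i-x_j\|/\rho_1$. The triangle inequality puts each $K_{il}/K_{jl}$ in $[e^{-\beta},e^\beta]$, and hence also $\omega_i/\omega_j$. The coordinates of the unit vectors $p_i$ and $p_j$ thus have ratios in $[e^{-\beta},e^\beta]$. It follows that $\|p_i-p_j\|\le\min(e^\beta-1,2)\le2\beta$.

*Separation.* Obtain $\bar p_i$ from $p_i$ by zeroing the coordinates of records farther than $\rho_2$ from $x_i$. Since $P_{il}\le K_{il}$, we have $\|p_i-\bar p_i\|^2\le ne^{-\rho_2/\rho_1}=1/100$. For light $i,j$ at distance at least $R>2\rho_2$, the vectors $\bar p_i,\bar p_j$ are $s$-sparse with disjoint supports. Therefore
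$$\|\Pi_1(p_i)-\Pi_1(p_j)\|\ge\sqrt{1.98}-0.4>1 .$$

*Sensitivity.* Let $\omega^-$ and $P^-$ be the scaling and matrix for the dataset with record $v$ deleted. Pad $P^-$ with a zero row and column, and put $a_i=\ln(\omega_i^-/\omega_i)\le\ln n$ for $i\ne v$.

Cauchy–Schwarz applied to $\int_y^x dt/(2\sqrt t)$ gives $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\ln x-\ln y)$. Using symmetry and the row sums,
$$\sum_{i,j\ne v}\Big(\sqrt{P^-_{ij}}-\sqrt{P_{ij}}\Big)^2\le\frac14\sum_{i,j\ne v}(P_{ij}^--P_{ij})(a_i+a_j)=\frac12\sum_{i\ne v}a_iP_{iv}\le\frac12\ln n .$$
Row and column $v$ contribute at most $2$. The same bound compares $P'$ with $P^-$, so the triangle inequality gives a total of at most $4(2+\frac12\ln n)$. ∎

*Proof of Lemma 4.* (1) The records of block $l$ within $2\rho_2$ of $x_i$ are pairwise adjacent, so they carry at most one tag of each color. Each block thus contributes at most $q$ nonzero entries to $t_i$, all in $[0,s^{-1/2}]$. Each entry is $s^{-1/2}/\rho_2$-Lipschitz, and $t_i-t_j$ has at most $2sq$ nonzero entries.

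(2) If $i$ is not light, more than $s/2$ blocks contain a record within $\rho_2$ of $x_i$. Each of them contributes an entry equal to $s^{-1/2}$, so $\|t_i\|^2\ge\frac12$. If $t_i(l,\tau)\ne0$, the leader named in $\tau$ is within $2\rho_2+4T\rho_2=\rho_3$ of $x_i$. Since $R>2\rho_3$, the supports of $t_i$ and $t_j$ are disjoint.

(3) Only the at most $D$ blocks containing $v$ can change. Each contributes at most $2q/s$ to $\|t_i-t_i'\|^2$.

Now suppose that $x_i$ is farther than $\rho_3$ from both $x_v$ and $x_v'$. A record within $2\rho_2$ of $x_i$ is then farther than $4T\rho_2$ from both. Its $T$-hop neighborhood avoids $v$ in both versions of every block graph, so its tags are unchanged. Hence $t_i=t_i'$. ∎

*Proof of Lemma 5.* (1) The family $(\ln\mu_i)$ is $1/(2\rho_3)$-Lipschitz, and $\chi_i$ is a $3$-Lipschitz function of $\ln\mu_i$. For $i\ne v$, a replacement changes $\mu_i$ by at most $1$.

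If $\chi_i>0$, then $\mu_i<3B$. So fewer than $3eB<9B$ records lie within $2\rho_3$ of $x_i$. This bounds the number of records in any ball of radius $\rho_3$ that contains $x_i$.

(2) Write $\Phi_i$ for row $i$ of $F$. Then $\mathcal S_\lambda(F)=FH$, where $H$ multiplies each right singular vector with singular value $\sigma>0$ by $(1-\lambda/\sigma)_+$ and vanishes on their orthogonal complement. Thus $0\preceq H\preceq I$ and $\|F(I-H)\|_{\rm op}\le\lambda$. The Lipschitz bound follows from $\|h_i-h_j\|=\|H(\Phi_i-\Phi_j)\|$.

Suppose $i$ is crowded, so that $\mu_i>2B$. Records farther than $\rho_4$ from $x_i$ contribute at most $1$ to $\mu_i$ in total, so at least $B$ records lie within $\rho_4$. The mean $\bar\Phi$ of the features of $B$ such records satisfies
$$\|\Phi_i-\bar\Phi\|\le\tfrac1{10},\qquad\|(I-H)\bar\Phi\|\le\lambda/\sqrt B\le\tfrac1{10}.$$
Hence $\|(I-H)\Phi_i\|\le\frac15$. If $\|x_i-x_j\|\ge R$, then $0<\langle\Phi_i,\Phi_j\rangle\le e^{-9/2}$, and
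$$\|h_i-h_j\|\ge\langle H\Phi_i,\Phi_i-\Phi_j\rangle\ge1-e^{-9/2}-\frac{\sqrt2}5>\frac12 .$$

(3) Work in a finite-dimensional space, of dimension at least $s$, containing the features of both datasets. Only one row of $F$ changes, so
$$\|\mathcal S_\lambda(F)-\mathcal S_\lambda(F')\|_F^2\le\|F-F'\|_F^2\le2 .$$
Write the two thresholded matrices as $YE$ and $Y'E'$. Here $Y,Y'$ have rows $h_i,h_i'$, and $E,E'$ each have $s$ orthonormal rows. Since $\|E'E^T\|_{\rm op}\le1$,
$$\langle YE,Y'E'\rangle\le\|Y^TY'\|_*=\max_{O\in O(s)}\langle Y,Y'O\rangle ,$$
where $\|\cdot\|_*$ is the nuclear norm. Expanding the squares gives $\min_O\|Y-Y'O\|_F^2\le\|YE-Y'E'\|_F^2\le2$. ∎
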